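# Nonlinearities as Hyperparameters: The Capacity of Neural Network Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinitely wide fully-connected network defines a Gaussian process, the NNGP, whose marginal likelihood has a closed form. It has been proposed that the network's nonlinearity be chosen by maximizing this likelihood. A nonlinearity is an infinite-dimensional hyperparameter, reused in arbitrarily many layers, so it is natural to ask how much this procedure can overfit.

We show that the answer is decided by a step introduced to speed up the kernel computation: rescaling the inputs to a common norm. We measure capacity by minimax log-likelihood regret, at bounded signal-to-noise ratio. On *every* set of $n$ inputs of equal norm, in any dimension, the NNGPs of all depths and all nonlinearities together have capacity $O(\sqrt n\log^{5/2}n)$. The exponent $1/2$ is attained on a circle. The selected network also satisfies an oracle inequality against every fixed architecture. If instead the norms are distinct, however slightly, then two hidden layers memorize arbitrary labels and three approximate every covariance matrix. The capacity is then $(\frac12+o(1))\,n\log n$, the largest possible. The upper bound comes from viewing entrywise powers of the Gram matrix as the orbit of a quantum channel, whose entropy gain limits how far the orbit can travel.

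## 1 Introduction

Lee et al. (2018) identified deep, infinitely wide networks with Gaussian processes and gave an algorithm that computes the kernel for a general nonlinearity. Their Section 2.5 contains two passing observations. First, preprocessing the inputs to have one norm keeps their lookup table two-dimensional. Second, the pipeline is differentiable, so the nonlinearity itself might be designed by ascending the log marginal likelihood, or *evidence*.

Suppose the second suggestion is carried out without restriction. The designer sees the labels and then picks any depth, any nonlinearity and any weight and bias variances. How much of the resulting evidence can be due to the search alone? We find that this depends on the first observation. With normalization, the search gains a vanishing amount per data point, whatever the inputs are. Without it, the search can reproduce pure noise.

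### 1.1 Related Work

The correspondence between wide networks and Gaussian processes is due to Neal (1996) for one hidden layer, and to Lee et al. (2018) and Matthews et al. (2018) for several. On a sphere, NNGP kernels are power series with nonnegative coefficients (Schoenberg, 1942; Daniely et al., 2016), and one hidden layer realizes each such series (Simon et al., 2022). This freedom has been used to design activations for benign overfitting (Haas et al., 2023). Sendera et al. (2024) learn activations that match a given prior. These works do not bound the statistical cost of the freedom.

Ober et al. (2021) showed experimentally that the evidence overfits in deep kernel learning, by correlating all the data points. Our memorizing kernels are an extreme case of this effect. Theory for evidence maximization has concentrated on a few scalar hyperparameters (Karvonen & Oates, 2023; Qaqish et al., 2026), and Seeger et al. (2008) bound the regret of a fixed kernel. Bounds for learning the kernel (Srebro & Ben-David, 2006; Ying & Campbell, 2010) do cover infinite families, including Gaussian kernels of all bandwidths. They concern predictors of bounded norm, and do not control the evidence or the estimator it selects. We know of no earlier sublinear bound on the regret of all NNGPs that holds for arbitrary inputs on a sphere.

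Our proof borrows the entropy gain inequality of Buscemi et al. (2016), Maurey's sampling method (Pisier, 1981), and a coupling bound for Gaussian smoothing used by Polyanskiy & Wu (2016).

### 1.2 Summary of Contributions

We determine the worst-case capacity on normalized inputs up to logarithmic factors (Theorem 1). The upper bound assumes nothing about the dimension, the distribution or the spacing of the inputs. We then show that the network chosen by the evidence estimates the regression function about as well as the standard bound guarantees for the best fixed architecture (Theorem 2).

Both conclusions fail on *every* dataset with distinct norms (Theorem 3 and Corollary 4). Depth adds no kernels in the normalized case, but it is what makes this failure possible.

## 2 On normalized inputs, all NNGPs together have capacity $\sqrt n$

### 2.1 Notation

Let $X=(x_1,\dots,x_n)$ be nonzero vectors in $\mathbb R^d$, with $n\ge2$. An *architecture* consists of a depth $L\ge1$, a Borel function $\phi$, and variances $\sigma_w^2>0$ and $\sigma_b^2\ge0$. Its kernel matrix $K^L$ is defined by

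$$K^0_{ij}=\sigma_b^2+\sigma_w^2\,\frac{x_i\cdot x_j}{d},\qquad K^l_{ij}=\sigma_b^2+\sigma_w^2\,\mathbb E_{z\sim\mathcal N(0,K^{l-1})}\big[\phi(z_i)\phi(z_j)\big],$$

provided these expectations are finite. We choose units in which the observation noise has variance one. Fix a signal-to-noise bound $B\ge1$, and let $\mathcal K(X)$ be the set of all kernel matrices whose diagonal entries are at most $B$.

Write $p_A$ for the density of $\mathcal N(0,A)$. The evidence for labels $y\in\mathbb R^n$ is $\log p_{I+K}(y)$. The **capacity** of the family is

$$\mathcal C(X)=\log\int\sup_{K\in\mathcal K(X)}p_{I+K}(y)\,dy .$$

This is the minimax regret of Shtarkov (1987). It is the least constant for which some probability density $q$ satisfies $\log p_{I+K}\le\log q+\mathcal C(X)$ for all $K$. We record three consequences.

- If $y$ has any density $p^*$, then by Markov's inequality the maximized evidence exceeds $\log p^*(y)+\mathcal C(X)+t$ with probability at most $e^{-t}$.
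- If $K\in\mathcal K(X)$ is random and $y\sim p_{I+K}$, their mutual information is at most $\mathbb E\,\mathrm{KL}(p_{I+K}\|q)\le\mathcal C(X)$.
- Since $I\preceq I+K\preceq(1+nB)I$, we have $p_{I+K}\le(1+nB)^{n/2}p_{(1+nB)I}$. Hence, for all inputs,

$$\mathcal C(X)\le\tfrac n2\log(1+nB).\tag{1}$$

We call $X$ *normalized* if all $\|x_i\|$ are equal. The letters $c,C$ denote positive absolute constants. The operator and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$. We set

$$\ell=\log(8nB),\qquad \mathcal E=\sqrt{nB}\;\ell^{5/2}.$$

**Theorem 1.** *Every normalized $X$ satisfies $\mathcal C(X)\le C\mathcal E$. For every $d\ge2$ and $n\ge1600$, some normalized $X$ satisfies $\mathcal C(X)\ge c\sqrt n$.*

The upper bound is proved in Sections 2.2–2.5 and the lower bound in Section 2.6.

### 2.2 Review of NNGP Kernels on a Sphere

Let $X$ be normalized, let $c_{ij}$ be the cosine of the angle between $x_i$ and $x_j$, and put $G_k=(c_{ij}^k)_{ij}$. Thus $G_0$ is the all-ones matrix. Each $G_k$ is positive semidefinite with unit diagonal. It is known that

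$$\mathcal K(X)=\Big\{\sum_{k\ge0}a_kG_k:\ a_k\ge0,\ \sum_ka_k\le B\Big\}.\tag{2}$$

We recall the argument (Daniely et al., 2016; Simon et al., 2022). Suppose $K^{l-1}_{ij}=F(c_{ij})$, where $F$ is a power series with nonnegative coefficients. This is true for $K^0$. If $F(1)=0$, then $K^l$ is constant. Otherwise, expand $\phi(\sqrt{F(1)}\,\cdot)=\sum_m\phi_mh_m$ in orthonormal Hermite polynomials. Mehler's formula gives

$$K^l_{ij}=\sigma_b^2+\sigma_w^2\sum_m\phi_m^2\big(F(c_{ij})/F(1)\big)^m,$$

which has the same form. Conversely, given $(a_k)$, take $L=1$, $\sigma_b=0$, $\sigma_w^2=d/\|x_1\|^2$ and $\phi=\sigma_w^{-1}\sum_k\sqrt{a_k}\,h_k$.

### 2.3 Entropy Limits the Motion of the Matrices $G_k$

Inputs may be clustered at many different scales, and then $G_k$ keeps changing over an arbitrarily long range of $k$. The following lemma gives a budget for this change that does not depend on the inputs.

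For a positive semidefinite $\rho$ of unit trace, let $S(\rho)=-\operatorname{tr}\rho\log\rho\in[0,\log n]$. Put $S_k=S(G_k/n)$ and $T_k=G_k^{1/2}$.

**Lemma 1.** *If $k<k'$ have the same parity, then $\|T_k-T_{k'}\|_F^2\le n\,(S_{k'}-S_k)$.*

*Proof.* Write $D(\rho\|\tau)=\operatorname{tr}\rho(\log\rho-\log\tau)$. Theorem 1 of Buscemi et al. (2016) states that a positive trace-preserving linear map $\Phi$ satisfies

$$S(\Phi\rho)-S(\rho)\ge D(\rho\,\|\,\Phi^\dagger\Phi\rho).$$

Let $\rho,\tau$ have unit trace and eigenpairs $(p_i,u_i)$, $(q_j,v_j)$. Since $p\log(p/q)-p+q\ge(\sqrt p-\sqrt q)^2$,

$$D(\rho\|\tau)=\sum_{i,j}(u_i\cdot v_j)^2\Big(p_i\log\frac{p_i}{q_j}-p_i+q_j\Big)\ge\|\rho^{1/2}-\tau^{1/2}\|_F^2 .$$

Let $m=(k'-k)/2$, and let $\Phi$ be entrywise multiplication by $G_m$. This map is self-adjoint and trace-preserving, and it is positive by the Schur product theorem. Taking $\rho=G_k/n$ gives $n(S_{k+m}-S_k)\ge\|T_k-T_{k'}\|_F^2$. Taking $\rho=G_{k+m}/n$ gives $S_{k'}\ge S_{k+m}$. ∎

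### 2.4 Covering the Family by Sampled Kernels

We cover the family by convex hulls, each with few vertices and small diameter. For a pair of positive definite matrices $(A_0,A_1)$, write

$$M=A_0^{-1/2}A_1A_0^{-1/2}-I .$$

**Lemma 2.** *For normalized $X$ there is a finite set $\mathcal P$ of pairs $(A_0,A_1)$, with $A_0,A_1\succeq I$, such that:*

1. *$\log|\mathcal P|\le C\mathcal E$;*
2. *every pair has $\|M\|\le\frac12$ and $\|M\|_F^2\le C\mathcal E$;*
3. *for every $K\in\mathcal K(X)$ there is a convex combination $\bar A$ of matrices $A_1$, all paired with the same $A_0$, such that $\|I+K-\bar A\|\le1/n$.*

*Proof.* Write $K=\sum_k a_kG_k$ as in (2).

**Step 1: finitely many powers.** Let $\Lambda_k=\sum_{ij}|c_{ij}|^k\in[0,n^2]$. If $k<k'$ have the same parity, then

$$\|G_k-G_{k'}\|\le\sum_{ij}|c_{ij}^k-c_{ij}^{k'}|=\Lambda_k-\Lambda_{k'} .$$

Classify the integers $k$ by their parity and by $\lfloor4nB\Lambda_k\rfloor$. Choose one representative of each class. The set $\mathcal S$ of representatives has at most $10n^3B$ elements. Moving each weight $a_k$ to its representative changes $K$ by at most $1/(4n)$ in operator norm.

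**Step 2: groups.** Let $W=\sqrt{n\ell/B}$. Divide $\mathcal S$ into groups $J$ according to parity and $\lfloor nS_k/W\rfloor$. There are $N\le4\sqrt{nB\ell}$ groups. By Lemma 1,

$$\|T_k-T_{k'}\|_F^2\le W\quad\text{whenever }k,k'\text{ lie in the same group.}\tag{3}$$

Scale down the weights in each group so that their total $\alpha_J$ is the nearest smaller or equal multiple of $1/(4n^2N)$. Since $\|G_k\|\le n$, this changes $K$ by at most another $1/(4n)$. There are at most $e^{CN\ell}$ possible vectors $\alpha=(\alpha_J)$. Let $A=I+\sum_k a_kG_k$ with the modified weights.

**Step 3: sampling.** Let $h=\lceil320\log(8n^3B)\rceil$. For each group with $\alpha_J>0$, set $m_J=h\lceil\alpha_JW\rceil$ and $w_J=\alpha_J/m_J$. Then

$$w_J\le\alpha_J/h,\qquad w_J\le1/(hW).\tag{4}$$

Draw independent indices $k(J,1),\dots,k(J,m_J)$ from $J$, with probabilities $a_k/\alpha_J$, and form

$$A'=I+\sum_Jw_J\sum_{s\le m_J}G_{k(J,s)} .$$

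Then $\mathbb EA'=A$. The number of draws is at most $h(N+BW)\le C\sqrt{nB}\,\ell^{3/2}$, and each draw lies in $\mathcal S$. So at most $e^{C\mathcal E}$ matrices $A'$ can arise, over all $K$.

Let $\mathcal P$ consist of the pairs of such matrices that arise from the same $\alpha$ and satisfy $\|M\|\le\frac12$. Property 1 follows.

**Step 4: each pair is close.** The law $\mathcal N(0,A')$ is that of

$$\sum_{J,s}\sqrt{w_J}\,T_{k(J,s)}\,\xi_{J,s}+\varepsilon,$$

where $\xi_{J,s}$ and $\varepsilon$ are independent standard Gaussian vectors. Use the same $\xi$ for both members of a pair. Conditionally on $\xi$, the two laws are Gaussians with identity covariance, and their divergence is half the squared distance between their means. Joint convexity of the divergence and (3) give

$$\mathrm{KL}(p_{A_1}\|p_{A_0})\le\tfrac12\sum_J\alpha_JW\le\tfrac12BW .$$

The left side equals $\frac12\sum_i(\mu_i-\log(1+\mu_i))$, where $\mu_i$ are the eigenvalues of $M$. As $|\mu_i|\le\frac12$, this is at least $\|M\|_F^2/6$. Thus $\|M\|_F^2\le3BW$, which gives property 2.

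**Step 5: concentration.** Consider one draw $k$ from a group $J$. Let $\bar T=\mathbb ET_k$, and put

$$U=\sqrt{w_J}\,A^{-1/2}\bar T,\qquad V=\sqrt{w_J}\,A^{-1/2}(T_k-\bar T),$$
$$Z=w_JA^{-1/2}(G_k-\bar T^2)A^{-1/2}=UV^\top+VU^\top+VV^\top .$$

We have $\alpha_J\bar T^2\preceq\alpha_J\mathbb EG_k\preceq A$, so (4) gives $\|U\|^2\le1/h$. From $A\succeq I$, (3) and (4) we get $\|V\|^2\le1/h$. Hence $\|Z\|\le3/h$, and

$$Z^2\preceq3\big(UV^\top VU^\top+VU^\top UV^\top+VV^\top VV^\top\big)\preceq\tfrac6h\big(UU^\top+VV^\top\big).$$

Summed over all draws, $\mathbb E(UU^\top+VV^\top)$ equals $A^{-1/2}(A-I)A^{-1/2}\preceq I$. Therefore

$$Y=A^{-1/2}(A'-A)A^{-1/2}=\sum(Z-\mathbb EZ)$$

is a sum of independent centered symmetric matrices. Each has norm at most $R=6/h$, and their expected squares sum to a matrix of norm at most $v=6/h$. The matrix Bernstein inequality (Tropp, 2012) states that

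$$\mathbb P(\|Y\|\ge t)\le2n\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$

At $t=1/5$ the right side is $2ne^{-h/320}\le1/(4n^2B)$.

Call $A'$ *good* if $\frac45A\preceq A'\preceq\frac65A$, and let $\bar A=\mathbb E[A'\mid\text{good}]$. Every outcome lies between $I$ and $(1+nB)I$, so $\|A-\bar A\|\le nB/(4n^2B)=1/(4n)$. Fix one good outcome $A_0$. Every good outcome $A_1$ satisfies $\frac23A_0\preceq A_1\preceq\frac32A_0$, and so is paired with $A_0$. Adding the errors from Steps 1, 2 and 5 proves property 3. ∎

### 2.5 From the Covering to the Capacity

The likelihood is neither convex nor concave in the covariance, so its maximum over a convex hull need not occur at a vertex. We replace it by an upper bound for which the maximum does occur there. Define

$$Q(A)=y^\top A^{-1}y+\log\det A,$$
$$Q_{A_0}(A_1)=y^\top A_0^{-1/2}(I-M)A_0^{-1/2}y+\log\det A_1,$$

so that $p_A(y)=(2\pi)^{-n/2}e^{-Q(A)/2}$.

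Let $\bar A=\sum_j\pi_jA_j$ be a convex combination of matrices paired with $A_0$, and let $\bar M=\sum_j\pi_jM_j$. We have $(I+\bar M)^{-1}\succeq I-\bar M$, and $\log\det$ is concave. Hence

$$Q(\bar A)\ge\sum_j\pi_jQ_{A_0}(A_j)\ge\min_jQ_{A_0}(A_j).\tag{5}$$

For each pair, a Gaussian integral gives

$$\int(2\pi)^{-n/2}e^{-Q_{A_0}(A_1)/2}\,dy=\det(I-M^2)^{-1/2}\le e^{\|M\|_F^2}.$$

Bounding a maximum by a sum, we obtain $\int\sup_{\bar A}p_{\bar A}\le|\mathcal P|\,e^{C\mathcal E}$.

Finally, let $A=I+K$ and take $\bar A$ from Lemma 2. Both matrices dominate $I$, so

$$A\preceq(1+\tfrac1n)\bar A,\qquad\bar A\preceq(1+\tfrac1n)A.\tag{6}$$

It follows that $p_A\le e\cdot p_{(1+1/n)\bar A}$. Multiplying every covariance by the same constant does not change the integral of the supremum. Thus $\mathcal C(X)\le1+\log|\mathcal P|+C\mathcal E\le C\mathcal E$, which is the upper bound of Theorem 1. ∎

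### 2.6 Inputs that Attain the Square Root

We arrange the inputs so that, as $k$ decreases, one cluster absorbs blocks of isolated points one block at a time. A nonlinearity can then store one bit per block.

Let $N=\lfloor\sqrt n/20\rfloor\ge2$ and $s=\lfloor n/N\rfloor\ge400N$. Split the first $Ns$ indices into $N$ consecutive blocks of size $s$, and let $b(i)$ be the block containing $i$. The remaining inputs are placed anywhere on the sphere and ignored. For a large integer $\lambda$, place $x_i$ on a great circle at angle $\theta_i$, and choose powers $k_j$, where

$$\theta_i=i\,\lambda^{b(i)-N-1/2},\qquad k_j=\lambda^{2(N-j)}\quad(1\le j<N).$$

For $i\ne i'$ and $b=\max(b(i),b(i'))$,

$$\lambda^{2(b-j)-1}\le k_j(\theta_i-\theta_{i'})^2\le n^2\lambda^{2(b-j)-1}.$$

As $\lambda\to\infty$, all angles tend to zero. So $c_{ii'}^{k_j}$ tends to $1$ if $b\le j$, and to $0$ otherwise. In other words,

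$$G_{k_j}\to u_ju_j^\top+\operatorname{diag}(1-u_j),$$

where $u_j$ is the indicator vector of the first $j$ blocks.

Let $\omega$ be uniform on $\{0,1\}^{N-1}$. Put $K_\omega=N^{-1}\sum_j\omega_jG_{k_j}\in\mathcal K(X)$ and draw $y\sim p_{I+K_\omega}$. Let $D_j$ be the mean of $y$ over block $j$ minus its mean over block $j+1$. This contrast takes the value $1$ on $u_j$ and $0$ on every other $u_i$. Given $\omega$, its variance therefore tends to $\omega_j/N+v$, for some $v\in[2/s,4/s]$.

For large $\lambda$, the variance is thus at least $1/N$ when $\omega_j=1$, and at most $5/s\le1/(80N)$ when $\omega_j=0$. Guess $\omega_j=1$ exactly when $|D_j|>1/(4\sqrt N)$. The error probability is at most $1/5$ in both cases, by the bound on the Gaussian density in the first and by Chebyshev's inequality in the second.

The bits are independent, so Fano's inequality shows that $\omega$ and $y$ have mutual information at least $(N-1)(\log2-H(1/5))\ge0.19\,(N-1)$, where $H$ is the binary entropy. By Section 2.1, $\mathcal C(X)\ge c\sqrt n$. ∎

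This construction needs extremely close inputs. Appendix B shows, by a standard argument, that the capacity is polylogarithmic when the angles are only polynomially small.

## 3 Prediction with a Designed Nonlinearity

### 3.1 Normalized Inputs

Call $\hat K\in\mathcal K(X)$ *selected* if its evidence is within $1$ of the supremum over $\mathcal K(X)$. Its posterior mean at the training inputs is $\hat f=\hat K(I+\hat K)^{-1}y$.

Suppose $y=f+\varepsilon$, where $f\in\mathbb R^n$ is arbitrary and $\varepsilon\sim\mathcal N(0,I)$. For a kernel $K$ fixed in advance, the expected squared error of the posterior mean is at most

$$\Psi(K)=f^\top(I+K)^{-1}f+\log\det(I+K).$$

The first term bounds the squared bias and the second bounds the variance. The selected network achieves the best of these guarantees, up to a constant factor and an additive $\mathcal E$.

**Theorem 2.** *Let $X$ be normalized and $t>0$. With probability at least $1-e^{-t}$, every selected $\hat K$ satisfies*

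$$\|\hat f-f\|^2\le C\Big(\inf_{K\in\mathcal K(X)}\Psi(K)+\mathcal E+t\Big).$$

The proof is in Appendix A. For pure noise, $f=0$, taking $K=0$ shows that the mean squared error $\|\hat f\|^2/n$ is $O(n^{-1/2}\log^{5/2}n)$ at fixed $B$.

### 3.2 Inputs with Distinct Norms

When the norms differ, the first layer can turn them into widely separated variances. The second layer then evaluates $\phi$ on a different part of the real line for each input, and the values of $\phi$ there can be assigned freely.

**Theorem 3.** *Suppose the norms $\|x_i\|$ are distinct. Using only bounded step functions $\phi$ and $\sigma_b=0$:*

1. *every matrix $vv^\top$ is a limit of depth-two kernels, which lie in $\mathcal K(X)$ if $\|v\|_\infty^2\le B$;*
2. *every positive semidefinite matrix is a limit of depth-three kernels.*

*Proof.* Order the inputs so that $r_i=\|x_i\|/\sqrt d$ is increasing. Take $\sigma_w=\sigma$ and $\phi=\chi/\sigma$. Then $K^0_{ii}=\sigma^2r_i^2$, and $K^l_{ij}=\mathbb E[\chi(z_i)\chi(z_j)]$ for $l\ge1$.

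Let $Z$ be standard normal and put $p_i=\mathbb P(r_i|Z|>R)$. As $R\to\infty$, we have $p_n\to0$ and $p_i/p_{i+1}\to0$. Define

$$t_0=p_1,\qquad t_i=(p_ip_{i+1})^{1/4}\quad(1\le i<n),\qquad t_n=p_n^{1/4}.$$

Then $t_{i-1}/\sqrt{p_i}\to0$, $t_i/\sqrt{p_i}\to\infty$ and $t_n\to0$. Fix a bounded step function $g$. For large $R$ and $\sigma<t_0/R$, set

$$\chi(z)=\begin{cases}0,&|z|\le\sigma R,\\ 1,&\sigma R<|z|\le t_0,\\ v_i,&t_{i-1}<|z|\le t_i\quad(1\le i\le n),\\ g(z),&|z|>t_n.\end{cases}$$

For fixed $R$, letting $\sigma\to0$ gives $K^1_{ii}\to p_i$. Choose $\sigma=\sigma(R)$ so that $K^1_{ii}/p_i\in[\frac12,2]$ for all $i$. If $z\sim\mathcal N(0,K^1)$, then $\mathbb P(\chi(z_i)=v_i)\to1$ as $R\to\infty$. Since $\chi$ is bounded uniformly in $R$, we get $K^2\to vv^\top$. With $g=0$ we also have $\chi^2\le\max(1,\|v\|_\infty^2)$. This proves the first claim.

For the second, write the target matrix as $FF^\top$ with $F\in\mathbb R^{n\times n}$. Split the real line into $n$ intervals of standard Gaussian measure $1/n$, and let $g_i$ equal $\sqrt n\,F_{im}$ on the $m$th interval. Then $\mathbb E[g_i(Z)g_j(Z)]=(FF^\top)_{ij}$.

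Fix $\lambda>1$ and apply the construction above with $v_i=\lambda^i$ and

$$g(z)=g_i(z/\lambda^i)\quad\text{for }\lambda^{i-1/2}<|z|\le\lambda^{i+1/2},\qquad g(z)=0\quad\text{elsewhere.}$$

As $R\to\infty$, the law $\mathcal N(0,K^2)$ converges to that of $(\lambda^iZ)_i$. The function $\chi$ stays bounded and agrees with $g$ outside an interval shrinking to $0$, and $g$ has finitely many discontinuities. Hence $K^3_{ij}\to\mathbb E[g(\lambda^iZ)g(\lambda^jZ)]$.

Now $g$ is bounded uniformly in $\lambda$, and $g(\lambda^iZ)=g_i(Z)$ whenever $\lambda^{-1/2}<|Z|\le\lambda^{1/2}$. So this expectation tends to $(FF^\top)_{ij}$ as $\lambda\to\infty$. ∎

**Corollary 4.** *If the norms are distinct, then*

$$\tfrac{n-1}2\log(1+nB)-n\le\mathcal C(X)\le\tfrac n2\log(1+nB).$$

*Moreover, for every $y$, every selected $\hat K$ satisfies*

$$\|\hat f-y\|^2\le\|y\|_\infty^2+\log(1+n)+2 .$$

*Proof.* The upper bound on $\mathcal C(X)$ is (1). If $\|y\|_\infty\le\sqrt{nB}$, then $yy^\top/n$ lies in the closure of $\mathcal K(X)$, and $Q(I+yy^\top/n)\le n+\log(1+nB)$. Integrating over this cube gives

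$$e^{\mathcal C(X)}\ge(2\sqrt{nB})^n\,(2\pi e)^{-n/2}\,(1+nB)^{-1/2}.$$

The lower bound follows, since $\frac n2\log(1+nB)\le\frac n2\log(nB)+\frac12$ and $\frac12\log(\pi e/2)<\frac34$.

For the last claim, the case $y=0$ is trivial. Otherwise $K=yy^\top/\|y\|_\infty^2$ lies in the closure of $\mathcal K(X)$, and $Q(I+K)\le\|y\|_\infty^2+\log(1+n)$. With $\hat A=I+\hat K$,

$$\|y-\hat f\|^2=\|\hat A^{-1}y\|^2\le y^\top\hat A^{-1}y\le Q(\hat A)\le Q(I+K)+2.\qquad∎$$

For pure noise, $\|y\|_\infty^2=O(\log n)$ with high probability. The mean squared error $\|\hat f\|^2/n$ then tends to $1$, where on normalized inputs it tended to $0$. An arbitrarily small change in the lengths of the inputs turns one case into the other.

**The second layer is needed.** Let $x_1\perp x_2$ and $\kappa=\|x_1\|/\|x_2\|<1$. The first pre-activations are $z_i=b+\xi_i$, where $b,\xi_1,\xi_2$ are independent centered Gaussians. The density of $\xi_2$ is at least $\kappa$ times that of $\xi_1$. With $\xi_1'$ an independent copy of $\xi_1$,

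$$\mathbb E\big(\phi(z_1)+\phi(z_2)\big)^2\ge\kappa\,\mathbb E\big(\phi(b+\xi_1)+\phi(b+\xi_1')\big)^2\ge2\kappa\,\mathbb E\,\phi(z_1)^2 .$$

So every depth-one kernel satisfies $K_{11}+2K_{12}+K_{22}\ge2\kappa K_{11}$. No such kernel approaches $vv^\top$ for $v=(1,-1)$.

## 4 Conclusion and Future Directions

Normalizing the inputs acts as a regularizer for architecture search. With it, an unrestricted search over depths and nonlinearities costs $\sqrt n$ nats in the worst case, up to logarithms. Without it, the search has the same capacity, to leading order, as a search over all covariance matrices of bounded diagonal. The memorizing nonlinearities vary on extremely fine scales, so this does not rule out design within a small parametric family. It does show that a bound on the prior variance is not enough.

Several questions remain. We have not determined the power of $\log n$ in Theorem 1, nor whether the factor $\sqrt B$ is needed. Theorem 2 concerns the training inputs, and a version for new inputs would be useful. Finally, our results treat one distinct norm and $n$ distinct norms. It would be interesting to know how the capacity grows between these extremes.

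## Appendix A: Proof of the Oracle Inequality

We use the Gaussian tail bound together with the Hanson–Wright inequality (Rudelson & Vershynin, 2013), in the following form. For a fixed vector $b$, a fixed symmetric $D$ with $\|D\|\le2$, and $s>0$, with probability at least $1-4e^{-s}$,

$$\big|2b^\top\varepsilon+\varepsilon^\top D\varepsilon-\operatorname{tr}D\big|\le\tfrac1{18}\big(\|b\|^2+\|D\|_F^2\big)+Cs.\tag{7}$$

We apply (7) three times for each pair in $\mathcal P$, and twice more. Take $s=t+C\mathcal E$, with $C$ large enough that all these bounds hold together with probability at least $1-e^{-t}$, and that $\|M\|_F^2\le s$ for every pair. We work on this event.

**A lower bound for each pair.** For $(A_0,A_1)\in\mathcal P$, put

$$H=I-A_0^{-1},\qquad E=A_0^{-1/2}MA_0^{-1/2},\qquad R=A_0^{-1}-E,\qquad\Gamma=f^\top A_0^{-1}f+\|H\|_F^2 .$$

Then $Q_{A_0}(A_1)-\|\varepsilon\|^2$ equals

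$$f^\top Rf+\big[\log\det A_1-\operatorname{tr}(H+E)\big]+\big[2f^\top R\varepsilon-\varepsilon^\top(H+E)\varepsilon+\operatorname{tr}(H+E)\big].$$

The first term is at least $\frac12f^\top A_0^{-1}f$. For the second term, use

$$\log\det A_0\ge\operatorname{tr}H+\tfrac12\|H\|_F^2,\qquad\log\det(I+M)\ge\operatorname{tr}M-\|M\|_F^2,\qquad\operatorname{tr}E=\operatorname{tr}M-\operatorname{tr}MH .$$

These show that it is at least

$$\tfrac12\|H\|_F^2+\operatorname{tr}MH-\|M\|_F^2\ge\tfrac14\|H\|_F^2-2\|M\|_F^2 .$$

For the third term, note that $\|Rf\|^2\le\frac94f^\top A_0^{-1}f$ and $\|H+E\|_F^2\le2\|H\|_F^2+2\|M\|_F^2$. By (7), it is at least $-\Gamma/8-Cs$. Altogether,

$$Q_{A_0}(A_1)-\|\varepsilon\|^2\ge\Gamma/8-Cs.\tag{8}$$

The other two applications of (7) to this pair give

$$\|H\varepsilon\|^2\le2\Gamma+Cs,\qquad\|MA_0^{-1/2}\varepsilon\|^2\le Cs.\tag{9}$$

**Comparison with the best kernel.** Fix $K^*\in\mathcal K(X)$ with $\Psi^*=\Psi(K^*)\le\inf\Psi+1$, and let $A^*=I+K^*$. The two remaining applications of (7) give $\|\varepsilon\|^2\le2n+Cs$ and

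$$Q(A^*)-\|\varepsilon\|^2\le\Psi^*+2f^\top(A^*)^{-1}\varepsilon\le2\Psi^*+Cs .$$

Let $\hat A=I+\hat K$, and take the corresponding $A_0$ and $\bar A=\sum_j\pi_jA_j$ from Lemma 2. By (6) and the definition of a selected kernel,

$$Q(\bar A)\le(1+\tfrac1n)\,Q(\hat A)+1\le(1+\tfrac1n)\big(Q(A^*)+2\big)+1\le\|\varepsilon\|^2+C(\Psi^*+s).$$

With (5) and (8), this yields $\Gamma\le C(\Psi^*+s)$ for this $A_0$.

**The error.** Decompose

$$\hat f-f=-\hat A^{-1}f+H\varepsilon+(A_0^{-1}-\bar A^{-1})\varepsilon+(\bar A^{-1}-\hat A^{-1})\varepsilon .$$

Since $\hat A\succeq I$ and $\hat A\succeq\frac14A_0$, the first term has squared norm at most $4\Gamma$. The second is bounded by (9). The third equals $A_0^{-1/2}(I+\bar M)^{-1}\bar MA_0^{-1/2}\varepsilon$, so its norm is at most $2\max_j\|M_jA_0^{-1/2}\varepsilon\|$, which is also bounded by (9). The fourth has norm at most $\|\varepsilon\|/n$. Hence $\|\hat f-f\|^2\le C(\Psi^*+s)$. ∎

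## Appendix B: Well-Separated Inputs

For normalized inputs, let $\Delta$ be the least value of $1-|c_{ij}|$ among pairs with $|c_{ij}|<1$, or $1$ if there is no such pair. Then Lemma 2 holds with $\ell^2\log(\ell/\Delta)$ in place of $\mathcal E$. So do the upper bound of Theorem 1 and Theorem 2, whose proofs use only that lemma. The argument is the usual moment matching for mixtures (Ghosal & van der Vaart, 2001; Gao et al., 2010).

Let $k_0$ be the least power of two with $k_0\ge\Delta^{-1}\log(8n^2B)$. For $k\ge k_0$, each $c_{ij}^k$ is within $1/(8n^2B)$ of a number that depends on $k$ only through its parity.

Split $1\le k<k_0$ into dyadic blocks $[T,2T)$. On a block, put $u_k=2k/T-3\in[-1,1]$. For $0<|c|\le1$ and $x=-\frac T2\log|c|$,

$$|c|^k=\sum_{r\ge0}\frac{e^{-3x}(-x)^r}{r!}\,u_k^r .$$

The $r$th coefficient has modulus at most $3^{-r}$. Truncating after $m=\lceil\log(12n^2B)\rceil$ terms therefore costs at most $1/(8n^2B)$.

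It follows that each entry of $K$ is within $1/(8n^2)$ of a fixed linear combination, with coefficients in $[-1,1]$, of $p=2m\log_2k_0+3$ numbers in $[-B,B]$. These numbers are $a_0$, the two tail masses, and the moments $\sum a_ku_k^r$ for each block, each parity and each $r<m$.

Round these numbers to precision $1/(2n^2p)$. If $p>n^2$, round the entries of $K$ to precision $n^{-2}$ instead. Either way we obtain at most $e^{Cp\ell}$ classes, and two kernels in one class differ by at most $1/n$ in operator norm. Choose one $K$ from each class and put $(I+K,I+K)$ in $\mathcal P$. Since $p\le C\ell\log(\ell/\Delta)$, the claim follows.

For example, suppose the inputs are 8-bit images rescaled to a common norm. Then $1-c_{ij}^2$ is a fraction with denominator at most $255^4d^2$, so $\Delta\ge1/(2\cdot255^4d^2)$. Every such dataset has capacity $O(\ell^2\log(d\ell))$.
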